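\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Ndist}{\mathcal{N}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Otil}{\tilde{\mathcal{O}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Dsim}{\Delta_{\mathrm{sim}}}
\newcommand{\Davg}{\Delta_{\mathrm{avg}}}
\DeclareMathOperator{\tr}{tr}

\title{The Critical Drift Rate in Time-Varying\\ Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

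\begin{document}
\maketitle

\begin{abstract}
We consider bandit optimization of a Gaussian process that drifts at rate $\epsilon$, and ask how large $\epsilon$ can be if the maximum is to be tracked. Let $N$ be the number of queries needed to nearly optimize a frozen copy of the function. We show that for every kernel and domain, the critical drift rate lies between $N^{-3/2}$ and $N^{-1}$, and that both exponents occur. The positive result is a black-box reduction: by re-querying selected old points, any time-invariant algorithm can be run under drift on observations having exactly their time-invariant law. The exponent $3/2$ is attained by a kernel for which the function barely changes in the time needed to optimize it, yet every algorithm earns a vanishing fraction of the optimum. For this kernel, steady drift is much harder than sudden changes with the same covariance. As an application, for the squared exponential and Mat\'ern kernels on $[0,1]^d$ with $\epsilon=\exp(-d^a)$, the best sustainable fraction of the optimum tends to $\min\{1,\sqrt a\}$.
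\end{abstract}

\section{Introduction}

Gaussian process (GP) bandit optimization is a standard way to maximize an unknown function from a small number of noisy queries \cite{Sri12}. In applications such as sensing and controller tuning, the function moves while it is being optimized. Bogunovic, Scarlett and Cevher \cite{Bog16} modeled this by renewing a fraction $\epsilon$ of its variance at every step. A basic question about their model is how large $\epsilon$ may be before the maximum can no longer be followed.

There is a natural guess. Suppose that a frozen copy of the function can be optimized with $N$ queries. If $N\epsilon$ is small, the function hardly changes in the time needed to optimize it, so it should suffice to optimize it over and over. This is the intuition behind resetting. Existing bounds neither confirm nor refute it, since they concern particular algorithms and are expressed through the information gain, which need not reflect how hard the function is to optimize.

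In this paper, we show that the guess is false and determine what replaces it. The condition $N\epsilon\lesssim1$ is necessary for every kernel, the condition $N^{3/2}\epsilon\ll1$ is sufficient for every kernel, and neither exponent can be improved.

\textbf{Related Work:}
The closest work is \cite{Bog16}, which analyzed two variants of GP-UCB. The variant that resets every $N$ steps was shown to pay a mismatch penalty of order $\sqrt{N^3\epsilon}$ per round. The variant that forgets smoothly was shown to have average regret $\Otil(\epsilon^{1/6})$ for the squared exponential (SE) kernel, against a lower bound of $\Omega(\epsilon)$.\footnote{$\Otil(\cdot)$ hides logarithmic factors.} The analysis was sharpened by Imamura \emph{et al.}~\cite{Ima20} and by Mandl and Kekkonen \cite{Man26}. The latter obtained the exponent $1/4$ for the SE kernel and $2\nu/(8\nu+3d)$ for the Mat\'ern kernel. General temporal kernels are studied in \cite{Bar25}, and adversarial variation in \cite{Cai24,Iwa25}.

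Reductions from stationary to non-stationary problems are known when the base algorithm is already robust to change. Besbes \emph{et al.}~\cite{Bes15} restart algorithms that have adversarial guarantees, and Wei and Luo \cite{Wei21} use optimistic algorithms that tolerate small variations. Our reduction assumes nothing about the base algorithm. Slivkins and Upfal \cite{Sli08} showed for independent Brownian arms that one can do better than resetting. Our negative result applies to all algorithms.

Several of our tools have precedents elsewhere. The synthetic observations are a sequential version of the comparison of linear normal experiments \cite{Han74}. The choice of points to re-query adapts the barrier method of Batson, Spielman and Srivastava \cite{Bat12}, which has also been used for actuator scheduling \cite{Sia21}. The hard kernel uses a tree to force adaptivity, as in stochastic probing \cite{Gup17}, with a labeling in the spirit of tree codes \cite{Sch96}.

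\textbf{Contributions:}
We give reductions in both directions between the time-varying and time-invariant problems (Theorems \ref{thm:lower} and \ref{thm:upper}). They hold for every kernel, with no smoothness assumption, no dependence on the dimension, and no logarithmic factors in $N$. We then prove that the exponent $3/2$ in the resulting bounds is intrinsic to the problem (Theorem \ref{thm:hard}), and deduce that steady drift can be harder than sudden changes. Finally, for the standard kernels, we find the exact limit of tracking in high dimensions and improve the above exponents in fixed dimension (Corollary \ref{cor:specific}).

\section{Problem Statement}

The domain $D$ is a compact metric space, possibly finite. In round $t$, the learner selects $x_t\in D$ and observes $y_t=f_t(x_t)+z_t$, where the $z_t\sim\Ndist(0,\sigma^2)$ are independent and $\sigma>0$. Algorithms may be randomized and know the model parameters.

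\textbf{Model for the Reward Functions:}
Let $k$ be any positive semidefinite kernel with $k(x,x)\le1$ such that $f\sim\GP(0,k)$ has continuous sample paths. Following \cite{Bog16}, for $\epsilon\in(0,1]$ and independent $g_t\sim\GP(0,k)$, let
\begin{equation}
f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1},\qquad \rho:=\sqrt{1-\epsilon}. \label{eq:model}
\end{equation}
An oracle that always plays the maximizer earns $W:=\E\max_xf(x)$ per round, whereas a fixed point earns zero on average. Thus $W$ is the natural scale of the problem, and we assume that $W>0$.

\textbf{Regret:}
Write $r_t=\max_xf_t(x)-f_t(x_t)$ and $R_T=\sum_{t\le T}r_t$. The optimal long-run regret is
\begin{equation}
r^*(\epsilon):=\lim_{T\to\infty}\frac1T\inf_{\text{algorithms}}\E[R_T]\in[0,W].
\end{equation}
The limit exists because restarting makes the infimum subadditive in $T$.

A \emph{static algorithm} makes $N$ adaptive queries $x'_1,\dots,x'_N$ to a single $f\sim\GP(0,k)$, with the same noise level, and recommends a point $\hat x$. With $\Delta(x)=\max f-f(x)$, its simple and average regrets are
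\begin{equation}
\Dsim=\E\Delta(\hat x),\qquad \Davg=\frac1N\sum_{n=1}^N\E\Delta(x'_n).
\end{equation}
Both are at most $\E[\max f-\min f]=2W$. Let $\Delta^*(N)$ be the infimum of $\Dsim$ over such algorithms. For a relative accuracy $\eta$, the \emph{static query complexity} and the \emph{critical drift rate} are
\begin{equation}
N^*(\eta):=\min\{N\ge1:\Delta^*(N)\le\eta W\},\qquad
\epsilon^*(\eta):=\sup\{\epsilon:r^*(\epsilon)\le\eta W\}.
\end{equation}
Our goal is to relate these two quantities.

\textbf{Limitations of Resetting:}
A static algorithm may measure a quantity very precisely, and much later subtract it from a new measurement to expose a faint signal. A drift far too small to affect the rewards can ruin this subtraction. Hence, smallness of $N\epsilon$ does not by itself justify running such an algorithm on drifting data.

\section{Algorithms}\label{sec:algo}

Our algorithm, \textsc{Rehearse}, wraps an arbitrary static algorithm $\calA$. It gives $\calA$ synthetic observations, distributed exactly as if they came from a frozen function. It arranges that points which are good for this fictitious function are nearly as good for $f_t$. This is possible while the real posterior is at least as informative as that of $\calA$ in every direction, up to a cap on the precision. Drift erodes this property, and we restore it by \emph{rehearsing}, i.e., querying old points again.

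Let $\phi$ be a feature map into a Hilbert space, with $k(x,x')=\phi(x)^T\phi(x')$. We represent a posterior by a vector $m$ and a finite-rank operator $J\succeq0$. Its mean is $m^T\phi(x)$ and its covariance is $\phi(x)^T(I+J)^{-1}\phi(x')$. Define
\begin{equation}
\Gamma(J)=I-(I+J)^{-1},\qquad F_\epsilon(J)=(1-\epsilon)J(I+\epsilon J)^{-1}.
\end{equation}
One step of drift replaces $(m,J)$ by $(\rho m,F_\epsilon(J))$. An observation $y$ at $x$ replaces it by $(m+\xi v,\,J+\sigma^{-2}\phi(x)\phi(x)^T)$, where
\begin{equation}
\varsigma^2=\sigma^2+\phi(x)^T(I+J)^{-1}\phi(x),\qquad v=\frac{(I+J)^{-1}\phi(x)}{\varsigma},\qquad \xi=\frac{y-m^T\phi(x)}{\varsigma}. \label{eq:update}
\end{equation}

The algorithm keeps the real posterior $(m,J)$ and the static posterior $(m',A_n)$ given the first $n$ synthetic observations, where $A_n=\sigma^{-2}\sum_{i\le n}\phi(x'_i)\phi(x'_i)^T$. Its parameters are
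\begin{equation}
\kappa=\max\{1,\sigma^{-2}\},\qquad h=\frac{c_0}{N\epsilon},\qquad n_0=\min\Big\{N,\Big\lfloor\frac h{8\kappa}\Big\rfloor\Big\},\qquad b_t=\rho^t\sqrt{1-4/h},
\end{equation}
with $c_0=10^{-4}$. We use it only when $h\ge8\kappa$. To answer the query $x'_n$ after $t$ real rounds, it computes $\varsigma',v'$ from $(m',A_{n-1})$ by \eqref{eq:update}, sets $\Sigma=\Gamma(J)-b_t^2\Gamma(A_{n-1})$ and $w=b_tv'$, and returns
\begin{equation}
y'_n=m'^T\phi(x'_n)+\varsigma'\xi',\qquad \xi'=w^T\Sigma^+(m-b_tm')+\sqrt{1-w^T\Sigma^+w}\;\zeta. \label{eq:answer}
\end{equation}
Here $\Sigma^+$ is the pseudo-inverse and $\zeta\sim\Ndist(0,1)$ is drawn afresh. To \emph{rehearse} $n$ points is to play a sequence of $144n$ of them, chosen greedily as in Lemma \ref{lem:rehearse}, with costs $p_i=\max_{j\le n}m'^T\phi(x'_j)-m'^T\phi(x'_i)$.

\begin{algorithm}[h]
\caption{\textsc{Rehearse} (one block, repeated indefinitely)}\label{alg:main}
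\begin{algorithmic}[1]
\Require Static algorithm $\calA$ with $N$ queries, parameters $(k,\sigma,\epsilon)$, block length $M$
\State Restart $\calA$, set $t=0$, and set both posteriors to the prior
\For{$n=1,\dots,N$}
\If{$n-1$ is a positive multiple of $n_0$} rehearse $x'_1,\dots,x'_{n-1}$ \EndIf
\State Obtain $x'_n$ from $\calA$ and play it four times
\State Give $\calA$ the answer \eqref{eq:answer} and update the static posterior
\EndFor
\State Play the recommendation of $\calA$ until $t=M$
\end{algorithmic}
\end{algorithm}

If $\calA$ works in $K$ batches of predetermined sizes, we use a simpler variant. When a batch is announced, we rehearse all points announced so far, including the new ones, and then answer the new ones in turn by \eqref{eq:answer}.

\textbf{Computational Complexity:}
All vectors lie in the span of at most $N$ features. Apart from running $\calA$, each round needs only the kernel matrix of the points of $\calA$ and linear algebra on matrices of order at most $N$. The reduction never optimizes over $D$.

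\section{Theoretical Bounds}

We now state the results, deferring the proofs to the supplementary material. The letters $c,C$ denote positive constants that depend only on $\sigma$.

\subsection{Preliminary Definitions and Results}

\textbf{Gaussian Maxima:}
We use three standard facts \cite{Bou13}.
\begin{itemize}
\item[(G1)] If $\E e^{\lambda(X_i-\mu)}\le e^{\lambda^2v/2}$ for all $\lambda>0$ and $i\le n$, then $\E\max_iX_i\le\mu+\sqrt{2v\log n}$. For independent standard Gaussians, $\E\max_iX_i=(1+o(1))\sqrt{2\log n}$.
\item[(G2)] The supremum of a bounded centered GP with variances at most $v$ satisfies the hypothesis of (G1), with $\mu$ equal to its mean.
\item[(G3)] (Sudakov--Fernique) If every increment of one centered GP has variance at most that of the same increment of another, then its expected supremum is no larger.
\end{itemize}

\textbf{Algorithm-Independent Lower Bound:}
Our first result says that tracking is at least as hard as optimizing from scratch with about $1/\epsilon$ queries, however long the algorithm has been running.

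\begin{thm}\label{thm:lower}
For every kernel, every algorithm, and all integers $t\ge1$ and $N\ge0$,
\begin{equation}
\E[r_t]\ge\Delta^*(N)-(1-\epsilon)^{(N+1)/2}\,W.
\end{equation}
\end{thm}

The proof extends the genie argument of \cite{Bog16}. The case $N=0$ gives $\E[R_T]\ge T\epsilon W/2$, which is their lower bound without its differentiability assumptions.

\subsection{Main Results}

\textbf{General Regret Bounds:}
In the other direction, every static guarantee transfers to the time-varying model.

\begin{thm}\label{thm:upper}
For any kernel, let $\calA$ be a static algorithm with $N$ queries and regrets $\Dsim$ and $\Davg$. Then
\begin{equation}
r^*(\epsilon)\le\Dsim+C\Big(\sqrt{\Davg W\psi}+W\psi\Big),\qquad \psi:=N\epsilon+N^3\epsilon^2. \label{eq:upper}
\end{equation}
If $\calA$ works in $K$ batches of predetermined sizes, the bound also holds with $\psi=KN\epsilon$. When $h\ge8\kappa$, these bounds are achieved by \textsc{Rehearse} with a suitable block length.
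\end{thm}

In particular, $r^*(\epsilon)\le\Delta^*(N)+CW(\sqrt{N\epsilon}+N^{3/2}\epsilon)$ for all $N$. Together with Theorem \ref{thm:lower}, this locates the critical drift rate.

\begin{corr}\label{cor:critical}
For every kernel and every $\eta\in(0,1/2)$,
\begin{equation}
\frac{c\,\eta^2}{N^*(\eta/2)^{3/2}}\le\epsilon^*(\eta)\le\frac{2\log(1/\eta)}{N^*(2\eta)}. \label{eq:critical}
\end{equation}
\end{corr}

At $\epsilon\approx N^{-3/2}$, the algorithm performs about $\sqrt N$ rehearsals, each of length about $N$. The next theorem shows that in general no algorithm avoids this overhead, whether or not it is derived from a static one.

\begin{thm}\label{thm:hard}
Let $q$ be a sufficiently large integer, let $L$ be an integer with $\log q\le L\le q^{1/10}$, and set $N=2q^2L^2$. There is a kernel on a finite domain, with $k(x,x)\le1$, such that $\Delta^*(N)=o(W)$ as $q\to\infty$, whereas
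\begin{equation}
r^*(\epsilon)\ge\bigg(1-C\sqrt{\frac{\log L}{L}}\bigg)W\qquad\text{for all }\ \epsilon\ge\frac{L^7}{q^3}=\frac{2^{3/2}L^{10}}{N^{3/2}}. \label{eq:hard}
\end{equation}
\end{thm}

Take $L=\lceil\log q\rceil$. For each fixed $\eta\in(0,1)$ and large $q$, we obtain $N^*(\eta)\le N$ and $\epsilon^*(\eta)\le N^{-3/2}(\log N)^{10}$. Thus the left side of \eqref{eq:critical} is tight up to logarithmic factors. Taking $L$ to be a small power of $q$ makes the sustainable fraction of $W$ polynomially small, at an arbitrarily small cost in the exponent.

In the construction, the rewards come from paths in a tree of depth $q\approx\sqrt N$, and finding a good path takes about $q$ successive decisions. Each decision requires reading a faint signal on top of a $q$-dimensional nuisance vector. A static algorithm measures the nuisance once, using about $N$ queries. Under drift, this measurement loses the required precision so quickly that it must be repeated for each decision. The resulting $N^{3/2}$ rounds are enough for the whole function to be renewed.

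The handling of sudden changes was proposed in \cite{Bog16} as an extension of the steady model. In the \emph{sudden-change model}, let $f_{t+1}$ equal $f_t$ with probability $\rho$ and $g_{t+1}$ otherwise, independently at each step. This model has the same marginal laws and space-time covariance as \eqref{eq:model}, but it can be far easier.

\begin{corr}\label{cor:sudden}
For the kernel in Theorem \ref{thm:hard} with $\epsilon=L^7/q^3$, the optimal long-run regret is $o(W)$ under sudden changes and $(1-o(1))W$ under \eqref{eq:model}.
\end{corr}

\textbf{Applications to Specific Kernels:}
Below, the hyperparameters of the SE and Mat\'ern kernels are held fixed.

\begin{corr}\label{cor:specific}
The following hold.
\begin{enumerate}
\item For the linear kernel on the unit sphere of $\real^d$ and fixed $\eta\in(0,1/2)$, we have $N^*(\eta)=\Theta(d)$ and $\epsilon^*(\eta)=\Theta(1/d)$.
\item For the SE kernel, or the Mat\'ern kernel with $\nu>2$, on $[0,1]^d$ with $d$ fixed, we have $r^*(\epsilon)=\Otil(\epsilon^{2/7})$.
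\item For the SE kernel, or the Mat\'ern kernel with $\nu>1$, on $[0,1]^d$, let $\epsilon=\exp(-d^a)$ with $a>0$ fixed. As $d\to\infty$,
\begin{equation}
W=(1+o(1))\sqrt{d\log d},\qquad 1-\frac{r^*(\epsilon)}{W}\to\min\{1,\sqrt a\}.
\end{equation}
\end{enumerate}
\end{corr}

The first part shows that the right side of \eqref{eq:critical} is also tight. The second improves the exponents of \cite{Man26}, although we do not claim that $2/7$ is optimal. The third is an exact limit over all algorithms. For example, half of the optimum can be sustained when $a>1/4$ and cannot when $a<1/4$.

\section{Conclusion}

We have shown that tracking a drifting GP and optimizing a frozen one are polynomially equivalent for every kernel, with sharp exponents $1$ and $3/2$. The gap between them is a cost of adaptivity: it disappears when a bounded number of batches suffices for the static problem.

Several questions remain. Our hard kernel is purpose-built, and we do not know whether a kernel in common use has an exponent above $1$. Theorem \ref{thm:hard} leaves a logarithmic gap. The constants in \textsc{Rehearse} are large, and we have not evaluated it empirically. Finally, the proofs rely on the Markov model, and smoother temporal kernels may have a different exponent.

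\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Posterior Updates}\label{app:updates}

The update \eqref{eq:update} is Gaussian conditioning. It remains valid for adaptive queries, since each query is a function of earlier observations and independent randomness. The innovation $\xi$ is standard Gaussian and independent of everything seen before it. By the Sherman--Morrison formula,
\begin{equation}
vv^T=\Gamma\big(J+\sigma^{-2}\phi(x)\phi(x)^T\big)-\Gamma(J). \label{eq:vv}
\end{equation}
A step of drift maps the covariance $P=(I+J)^{-1}$ to $(1-\epsilon)P+\epsilon I=(I+F_\epsilon(J))^{-1}$. Equivalently,
\begin{equation}
\Gamma(F_\epsilon(J))=(1-\epsilon)\Gamma(J). \label{eq:GF}
\end{equation}
The map $\Gamma$ preserves the order $\succeq$. So does $F_\epsilon(J)=\frac{1-\epsilon}{\epsilon}\big(I-(I+\epsilon J)^{-1}\big)$, on all $J$ with $I+\epsilon J\succ0$. Scalar functions of an operator, such as $\min\{2A,h\}$, act on its eigenvalues.

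\section{Analysis of \textsc{Rehearse} (Theorem \ref{thm:upper})}

If $h<8\kappa$, then $\psi\ge c_0/(8\kappa)$, and \eqref{eq:upper} follows from $r^*\le W$. We therefore assume $h\ge8\kappa$. The main task is to prove that
\begin{equation}
J\succeq F_{4/h}(A_n)\qquad\text{whenever the $n$-th answer is issued.} \label{eq:invariant}
\end{equation}
We establish this in the first two subsections, and then deduce the theorem.

\subsection{Rehearsal}

\begin{lemma}\label{lem:rehearse}
Let $a_1,\dots,a_n$ satisfy $\|a_i\|^2\le\kappa$, and let $A=\sum_ia_ia_i^T$. Let $p_1,\dots,p_n\ge0$, and suppose that $h\ge\kappa$ and $\epsilon nh\le c_0$. Then there are indices $i_1,\dots,i_\ell$, with $\ell=144n$, such that the recursion $J_s=F_\epsilon(J_{s-1})+a_{i_s}a_{i_s}^T$, started from any $J_0\succeq0$, satisfies
\begin{equation}
J_\ell\succeq\min\{2A,h\}\qquad\text{and}\qquad\sum_{s=1}^\ell p_{i_s}\le C_1\sum_{i=1}^np_i,
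\end{equation}
where $C_1=17280$.
\end{lemma}

\begin{proof}
By monotonicity we may take $J_0=0$ and work in the span of the $a_i$, where $A\succ0$. (If the span is trivial, repeat the cheapest index.) Unless all costs vanish, scale them so that $\sum_ip_i=n$. Write $F=F_\epsilon$ and $\delta=1/(24n)$.

\emph{The barrier.} Let $G_s=g_s(A)$, where
\begin{equation}
g_s(\lambda)=\min\Big\{\frac{s\delta\lambda}2-\min\{\lambda,\kappa\},\ 2\lambda,\ h\Big\}.
\end{equation}
Then $G_\ell=\min\{2A,h\}$ and $|g_s|\le\min\{2\lambda,h\}$. Since $\epsilon h\le c_0$ and $h\ge1$,
\[
g_s-F(g_s)=\frac{\epsilon g_s(1+g_s)}{1+\epsilon g_s}\le8\epsilon h\lambda\le\frac{\delta\lambda}2 .
\]
Together with $g_{s+1}\le g_s+\delta\lambda/2$, this gives
\begin{equation}
G_{s+1}\preceq F(G_s)+\delta A. \label{eq:subsolution}
\end{equation}

\emph{The potential.} Set $B=\sum_i(1+p_i)a_ia_i^T$, so that $B\succeq A$ and $\tr B\le2n\kappa$. For $X\succ0$, define
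\[
\Phi(X)=\tr(BX^{-1}),\qquad\Psi(X)=\tr(BX^{-1}AX^{-1}).
\]
We choose the indices so that $X_s:=J_s-G_s$ satisfies
\begin{equation}
X_s\succ0,\qquad\Phi(X_s)+\frac1{3456}\sum_{j\le s}p_{i_j}\le4n+\frac s{144}. \label{eq:potential}
\end{equation}
The right side is at most $5n$, so the case $s=\ell$ proves the lemma. For $s=0$ we have $X_0=\min\{A,\kappa\}$ and $X_0^{-1}\preceq A^{-1}+I/\kappa$. Hence $a_i^TX_0^{-1}a_i\le2$, and \eqref{eq:potential} holds. Now suppose that it holds at some $s<\ell$, and drop the subscript $s$.

\emph{Effect of the drift.} Let $U=I+\epsilon G$, which commutes with $A$ and satisfies $\|U-I\|\le c_0$. The operator $\tilde X:=F(J)-F(G)=\frac{1-\epsilon}\epsilon\big(U^{-1}-(U+\epsilon X)^{-1}\big)$ is positive definite, with
\begin{equation}
\tilde X^{-1}=\frac{UX^{-1}U+\epsilon U}{1-\epsilon}. \label{eq:Xtilde}
\end{equation}
Since $\tr(AX^{-1})\le5n$ and $\epsilon\tr A\le c_0$, we obtain $\tr(A\tilde X^{-1})\le6n$, and therefore $\delta A\preceq\tilde X/4$.

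Put $E=I-U^{-1}=\epsilon GU^{-1}$. Multiplying \eqref{eq:Xtilde} by $U^{-1}$ on both sides and dropping $E\tilde X^{-1}E\succeq0$ gives
\begin{align}
\Phi(\tilde X)&\le\frac{\Phi(X)+\epsilon\tr(BU^{-1})}{1-\epsilon}+2\tr(BE\tilde X^{-1})\nonumber\\
&\le\Phi(X)+18c_0+\delta\Psi(\tilde X)+\delta^{-1}\tr(BEA^{-1}E)\label{eq:drift1}\\
&\le\Phi(X)+\delta\Psi(\tilde X)+20c_0.\label{eq:drift2}
\end{align}
Here \eqref{eq:drift1} uses $\epsilon\Phi(X)\le5c_0$, $\epsilon\tr(BU^{-1})\le4c_0$, and the Cauchy--Schwarz inequality for $A^{1/2}\tilde X^{-1}B^{1/2}$ and $A^{-1/2}EB^{1/2}$. For \eqref{eq:drift2}, the bound $g_s^2\le2\lambda h$ gives $EA^{-1}E\preceq8\epsilon^2hI$, so the last term of \eqref{eq:drift1} is at most $384(\epsilon nh)(\epsilon n\kappa)\le c_0$. Since $\delta\Psi(\tilde X)\le\Phi(\tilde X)/4$, \eqref{eq:drift2} also shows that $\Phi(\tilde X)\le8n$.

\emph{Effect of moving the barrier.} Let $Y=\tilde X-\delta A\succeq\frac34\tilde X$. Then $\tr(AY^{-1})\le8n$ and $\Phi(Y)\le11n$. The operators $A^{-1/2}\tilde XA^{-1/2}$ and $A^{-1/2}YA^{-1/2}$ differ by $\delta I$, so they commute. Comparing their eigenvalues gives $\Psi(\tilde X)\le\Psi(Y)$ and $\Phi(Y)\le\Phi(\tilde X)+\delta\Psi(Y)$. Thus
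\begin{equation}
\Phi(Y)\le\Phi(X)+\frac{\Psi(Y)}{12n}+20c_0. \label{eq:shift}
\end{equation}

\emph{Choice of the query.} Draw $i$ with probability $(1+a_i^TY^{-1}a_i)/Z$, where $Z=n+\tr(AY^{-1})\in[n,9n]$. By Sherman--Morrison and \eqref{eq:shift},
\[
\E\,\Phi(Y+a_ia_i^T)=\Phi(Y)-\frac{\Psi(Y)}Z\le\Phi(X)+20c_0,\qquad \E\,p_i\le\frac{n+\Phi(Y)}n\le12 .
\]
Let $i_{s+1}$ minimize $\Phi(Y+a_ia_i^T)+p_i/3456$. The minimum is at most $\Phi(X)+20c_0+\frac1{288}\le\Phi(X)+\frac1{144}$. By \eqref{eq:subsolution}, $X_{s+1}\succeq Y+a_{i_{s+1}}a_{i_{s+1}}^T$. This proves \eqref{eq:potential} at $s+1$.
\end{proof}

\subsection{Proof of \eqref{eq:invariant}}

We apply Lemma \ref{lem:rehearse} with $a_i=\phi(x'_i)/\sigma$. For $\omega>0$, define $A^{[\omega]}=A(I+A/\omega)^{-1}$. Then
\begin{equation}
v^TA^{[\omega]}v=\min_u\big\{u^TAu+\omega\|v-u\|^2\big\},\qquad F_{1/\omega}(A)\preceq A^{[\omega]}\preceq\min\{A,\omega\}. \label{eq:variational}
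\end{equation}
In the batched variant, \eqref{eq:invariant} follows at once from the lemma and \eqref{eq:variational}.

For Algorithm \ref{alg:main}, write $A_n=A+A'$, where $A$ is the contribution of the points in the last rehearsal, or zero if there has been none. At most $n_0$ points contribute to $A'$, so $\|A'\|\le h/8$.

Run the recursion for $J$ from the end of that rehearsal, starting at its lower bound $\min\{2A,h\}$. Every iterate $Y$ has norm at most $h+4\|A'\|\le3h/2$, and hence $F_\epsilon(Y)\succeq(1-3\epsilon h)Y$. There are at most $4N$ steps, and $(1-3\epsilon h)^{4N}\ge1-12c_0\ge\frac12$. Therefore
\begin{equation}
J\succeq\tfrac12\big(\min\{2A,h\}+4A'\big)\succeq A^{[h/2]}+2A'. \label{eq:epoch}
\end{equation}
Given $v$, let $u$ attain the minimum in \eqref{eq:variational} for $A^{[h/2]}$. Since $u^TA'u\le2v^TA'v+\frac h4\|v-u\|^2$,
\[
v^TA_n^{[h/4]}v\le u^T(A+A')u+\tfrac h4\|v-u\|^2\le v^T\big(A^{[h/2]}+2A'\big)v .
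\]
Combining this with \eqref{eq:variational} and \eqref{eq:epoch} proves \eqref{eq:invariant}.

\subsection{Exactness of the Simulation}

\begin{lemma}\label{lem:coupling}
The answers \eqref{eq:answer} are well defined. Together with the random seed of $\calA$, they have the law of a run of $\calA$ on a static function $f'\sim\GP(0,k)$. Attaching $f'$ to the run according to this law, we have $\E f_t(x_t)=b_t\E f'(x_t)$ in every round $t$ of the block.
\end{lemma}

\begin{proof}
Let $\calG$ be generated by the seed and the answers issued so far. Every real query is $\calG$-measurable when it is made, and hence so is $J$. We show by induction that, with $n$ answers issued,
\begin{equation}
m-b_tm'\ \big|\ \calG\ \sim\ \Ndist\big(0,\ \Gamma(J)-b_t^2\Gamma(A_n)\big). \label{eq:coupling}
\end{equation}
This holds at the start, when everything vanishes. There are three kinds of step.
\begin{enumerate}
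\item A step of drift multiplies $m$ and $b_t$ by $\rho$, and $\Gamma(J)$ by $\rho^2$.
\item A real observation adds $\xi v$ to $m$, with $v$ being $\calG$-measurable and $\xi$ independent of the past. By \eqref{eq:vv}, it adds $vv^T$ to $\Gamma(J)$.
\item When answer $n$ is issued, \eqref{eq:invariant} and \eqref{eq:GF} give $\Gamma(J)\succeq b_t^2\Gamma(A_n)$. By \eqref{eq:vv}, this says that $\Sigma\succeq ww^T$. Hence $w$ lies in the range of $\Sigma$ and $w^T\Sigma^+w\le1$, so \eqref{eq:answer} is well defined. Given $\calG$, the variables $e=m-b_tm'$ and $\xi'$ are jointly Gaussian, with $\xi'\sim\Ndist(0,1)$ and $\E[\xi'e\mid\calG]=w$. Thus $e-\xi'w$ is independent of $\xi'$ and has covariance $\Sigma-ww^T$. This is \eqref{eq:coupling} after the update $m'\leftarrow m'+\xi'v'$.
\end{enumerate}
The third step also shows that each $y'_n$ has the static predictive law given $\calG$, which proves the claim about the law of the run. Finally, just before the observation in round $t$,
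\[
\E f_t(x_t)=\E[m^T\phi(x_t)]=b_t\E[m'^T\phi(x_t)]=b_t\E f'(x_t).\qedhere
\]
\end{proof}

\subsection{Proof of \eqref{eq:upper}}

Let $\Delta(x)=\max f'-f'(x)$. By Lemma \ref{lem:coupling} and $1-b_t\le1-b_t^2$,
\begin{equation}
\E[r_t]=(1-b_t)W+b_t\E\Delta(x_t)\le\Big(\frac4h+M\epsilon\Big)W+\E\Delta(x_t). \label{eq:transfer}
\end{equation}

For Algorithm \ref{alg:main}, put $K=\lceil N/n_0\rceil\le1+CN^2\epsilon$. For the batched variant, $K$ is the number of batches. In both cases $KN\epsilon\le C\psi$, and $\calA$ finishes within $144KN$ rounds.

At the start of a rehearsal, let $d_i=\E[\Delta(x'_i)\mid\calG]\ge0$. The costs in Section \ref{sec:algo} are $p_i=d_i-\min_jd_j$. As $C_1\ge144$, Lemma \ref{lem:rehearse} gives $\sum_sd_{i_s}\le C_1\sum_id_i$. Each rehearsal therefore contributes at most $C_1N\Davg$ to $\sum_t\E\Delta(x_t)$. The fourfold plays contribute $4N\Davg$ in total, and each remaining round contributes $\Dsim$.

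Take $M=144KNu$ for an integer $u\ge1$. By \eqref{eq:transfer}, the average regret of a block is at most
\[
\Dsim+C\Davg/u+CuW\psi .
\]
All blocks have the same law, by stationarity. Choosing $u=1+\lfloor\sqrt{\Davg/(W\psi)}\rfloor$ proves the theorem. \qed

\section{Applications (Corollaries \ref{cor:critical} and \ref{cor:specific})}

\subsection{The Critical Drift Rate}

If $N=N^*(\eta/2)$ and $\epsilon\le c\eta^2N^{-3/2}$ with $c\le1$, then $\psi\le2c\eta^2$. For small $c$, Theorem \ref{thm:upper} gives $r^*(\epsilon)\le\eta W$.

Conversely, suppose that $r^*(\epsilon)\le\eta W$, and let $N=\lfloor\frac2\epsilon\log\frac1\eta\rfloor\ge1$. Then $\rho^{N+1}\le\eta$, and Theorem \ref{thm:lower} gives $\Delta^*(N)\le2\eta W$. Hence $N^*(2\eta)\le\frac2\epsilon\log\frac1\eta$. \qed

\subsection{Linear Kernel and Fixed Dimension}

For the linear kernel, $W$ is the expected norm of a standard Gaussian vector, so $W=\Theta(\sqrt d)$. By \eqref{eq:vv}, a static algorithm earns at most $\E\|m\|\le(\E\tr\Gamma(A_N))^{1/2}\le\sqrt N$. Conversely, querying each basis vector $n$ times in one batch earns $W\sqrt{n/(n+\sigma^2)}$. Part 1 follows from the batched bound in Theorem \ref{thm:upper} and the right side of \eqref{eq:critical}.

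For the kernels in part 2, GP-UCB has expected cumulative regret $\Otil(\sqrt N)$ in the static problem on $[0,1]^d$ \cite[Thm.~5.7, Prop.~5.10]{Zhe26}. Recommending a uniformly random query gives $\Dsim=\Davg=\Otil(N^{-1/2})$. Part 2 follows from \eqref{eq:upper} with $N=\lceil\epsilon^{-4/7}\rceil$.

\subsection{High Dimensions}

We prove part 3 for every kernel $k(x,x')=\E\exp(-\Xi\|x-x'\|^2/2)$, where $\Xi>0$ has a fixed law with finite mean. The SE kernel with length scale $l$ has $\Xi=l^{-2}$. The Mat\'ern kernel has $\Xi=\nu/(l^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$, which has finite mean for $\nu>1$. Write $\Lambda=\sqrt{d\log d}$.

\emph{Size of the maximum.} The increments of $f$ have variance at most $\E[\Xi]\|x-x'\|^2$. Consider any centered GP with this property and with variances at most $v$, on a subset of a ball of radius $R\ge1$. Cover the ball by $(3R)^d$ unit balls. On each of these, (G3) bounds the expected supremum by that of a linear process, which is at most $\sqrt{d\,\E\Xi}$. By (G1) and (G2), the expected supremum over the whole set is at most
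\begin{equation}
\sqrt{d\,\E\Xi}+\sqrt{2vd\log(3R)}. \label{eq:ball}
\end{equation}
In particular, $W\le(1+o(1))\Lambda$.

Next, fix $\beta\in(0,1]$ and let $R=d^{\beta/2}$. By comparing volumes, the cube $[0,R/\sqrt d]^d$ contains at least $(R/(\sqrt{2\pi e}\log d))^d$ points at mutual distance at least $\log d$. Round their coordinates down to multiples of $1/d$. Their norms then take at most $d^3+1$ values. Let $\calX$ consist of the points having the most frequent norm $R_0\le R$. We have $(\frac\beta2-o(1))d\log d\le\log|\calX|\le d\log(d+1)$, and all correlations between distinct points of $\calX$ are $o(1)$. By (G3) and (G1),
\begin{equation}
\E\max_{\calX}f\ge(\sqrt\beta-o(1))\Lambda. \label{eq:packing}
\end{equation}
Taking $\beta=1$ gives $W=(1+o(1))\Lambda$.

\emph{Achievability.} Let $\beta<\min\{a,1\}$. On $\calX$, we have $k(x,x')=\sum_j\pi_j(x^Tx'/R_0^2)^j$, where $\pi$ is a mixed Poisson law with mean $R_0^2\E\Xi$. Use the features $\phi(x)=(\sqrt{\pi_j}(x/R_0)^{\otimes j})_{j\ge0}$, and let $\Pi$ project onto the degrees $j\le p:=\lceil R^2\log d\rceil$. Its rank is at most $(d+1)^p$, and Markov's inequality gives $\|\phi(x)-\Pi\phi(x)\|=o(1)$.

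Make $N=d(d+1)^p$ queries, each at a point of $\calX$ with the largest posterior variance. By \eqref{eq:vv}, the update vectors satisfy $\sum_nv_nv_n^T\preceq I$, so $\|\Pi v_n\|^2\le1/d$ for some $n$. If $V$ is the largest posterior variance at that step, then $V/\sqrt{\sigma^2+V}=v_n^T\phi(x'_n)=o(1)$. All final posterior variances on $\calX$ are therefore $o(1)$.

By (G1) and \eqref{eq:packing}, maximizing the posterior mean over $\calX$ earns at least $(\sqrt\beta-o(1))\Lambda$. Since $\log N=\Ord(d^\beta\log^2d)=o(d^a)$, we have $\psi\to0$. Theorem \ref{thm:upper} gives $r^*(\epsilon)\le(1-\sqrt\beta+o(1))W$, and we let $\beta\uparrow\min\{a,1\}$.

\emph{Converse.} We may assume $a<1$. Let $N=\lceil d/\epsilon\rceil$, so that $\rho^N\to0$. By Theorem \ref{thm:lower}, it suffices to show that a static algorithm with $N$ queries earns at most $(\sqrt a+o(1))\Lambda$.

Split the mixture according to whether $\Xi\ge1/\log d$ or not, giving independent processes with $f=f^{(1)}+f^{(2)}$. The second has variance $o(1)$, so by \eqref{eq:ball} it contributes $o(\Lambda)$. Reveal it to the algorithm. Let $\mathbf y$ be the resulting vector of noisy observations of $f^{(1)}$, and let $\mu_n$ be the posterior mean of $f^{(1)}$ after $n$ queries.

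The kernel of $f^{(1)}$ is at most $N^{-2}$ beyond distance $R:=2\sqrt{\log d\,\log N}$. Put $x'_{N+1}=\hat x$, and let $n$ be the first index with $\|\hat x-x'_n\|\le R$. All earlier queries are far from $\hat x$, so the formula for the posterior mean gives $|\mu_{n-1}(\hat x)|\le\sigma^{-2}N^{-3/2}\|\mathbf y\|$. Hence
\[
f^{(1)}(\hat x)\le\sigma^{-2}N^{-3/2}\|\mathbf y\|+\max_{n\le N+1}\ \sup_{x\in D:\,\|x-x'_n\|\le R}\big(f^{(1)}-\mu_{n-1}\big)(x).
\]
The first term has mean $o(\Lambda)$, since $\E\|\mathbf y\|=\Ord(N\Lambda)$. Given the first $n-1$ observations and the seed, the $n$-th supremum is that of a centered GP whose covariance is dominated by $k$. Both \eqref{eq:ball} and (G2) apply to it with $v=1$. By (G1), the maximum has mean at most
\[
\sqrt{d\,\E\Xi}+\sqrt{2d\log(3R)}+\sqrt{2\log(N+1)}=(\sqrt a+o(1))\Lambda .
\]
This completes the proof. \qed

\section{Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}

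Extend $(f_s)$ to a stationary sequence indexed by all integers. With $t_0=t-N-1$, define $f$ by
\begin{equation}
f_t=\rho^{N+1}f_{t_0}+\sqrt{1-\rho^{2N+2}}\,f. \label{eq:innovation}
\end{equation}
Then $f\sim\GP(0,k)$ is independent of $(f_s)_{s\le t_0}$. Since the space-time covariance is a product, we have $\E[f_s(x)f(x')]=c_sk(x,x')$ for numbers $c_s\in[0,1]$ that vanish for $s\le t_0$. It follows that
\begin{equation}
f_s=c_sf+f_s^\perp,\qquad\text{where $(f_s^\perp)_s$ is independent of $f$.} \label{eq:split}
\end{equation}

A static algorithm facing $f$ can now simulate the time-varying problem exactly. It samples $(f_s^\perp)$ itself. For $s\le t_0$, it answers the query $x_s$ by $f_s^\perp(x_s)$ plus noise. For $t_0<s<t$, it obtains an observation $y$ of $f(x_s)$, and answers $c_sy+f_s^\perp(x_s)$ plus independent Gaussian noise of variance $(1-c_s^2)\sigma^2$. It then recommends $x_t$.

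This uses at most $N$ queries, so $\E f(x_t)\le W-\Delta^*(N)$. The right side is nonnegative, and \eqref{eq:innovation} gives $\E f_t(x_t)\le\rho^{N+1}W+W-\Delta^*(N)$. \qed

\section{Tightness of the Exponent $3/2$ (Theorem \ref{thm:hard})}

\subsection{The Kernel}

Take the complete $L$-ary tree of depth $q$. Let $n=\lceil e^{5L}\rceil$ and $\calP=[q]\times[L]\times[n]$, so that $|\calP|\le e^{7L}$. Each non-root vertex $v$ receives a \emph{label} $\ell(v)\in\calP$. Its first two entries are the depth of $v$ and the position of $v$ among its siblings. Thus labels are distinct along a path and among siblings. A \emph{rooted subtree} is a set of vertices closed under taking ancestors, and we do not count the root among its vertices. Set $\alpha=\log(8eL)/L$.

\begin{lemma}\label{lem:labels}
There is a labeling with the following property. If $S\subseteq\calP$ has $|S|\le q^4$, and at least a fraction $\alpha$ of the vertices of a rooted subtree have labels in $S$, then the subtree has at most $q^5$ vertices.
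\end{lemma}

\begin{proof}
Choose the third entries independently and uniformly. It suffices to consider the at most $e^{7Lq^4}$ sets of size $q^4$. A given label lies in a given such set with probability at most $q^4/n\le e^{-L}$. Breadth-first encoding shows that there are at most $\binom{L(s+1)}s\le(2eL)^s$ rooted subtrees with $s$ vertices. The failure probability is therefore at most
\[
e^{7Lq^4}\sum_{s>q^5}(2eL)^s2^se^{-\alpha Ls}=e^{7Lq^4}2^{-q^5}<1.\qedhere
\]
\end{proof}

Fix such a labeling. Also fix vectors $u_i\in\{\pm q^{-1/2}\}^q$, for $i\in\calP$, with $|u_i^Tu_{i'}|\le\sqrt{30L/q}$ whenever $i\ne i'$. These exist because, for random signs, Hoeffding's inequality shows that each of the at most $e^{14L}/2$ pairs fails with probability at most $2e^{-15L}$.

Let $w\in\real^q$ and $\theta\in\real^{\calP}$ be independent standard Gaussian vectors. The domain has three kinds of points:
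\begin{align}
&\text{a \emph{reference} for each $l\in[q]$,}&f&=w_l;\nonumber\\
&\text{a \emph{probe} for each $i\in\calP$,}&f&=\tfrac12\big(u_i^Tw+q^{-1/2}\theta_i\big);\label{eq:kernel}\\
&\text{a \emph{path} $x$ from the root to each leaf,}&f&=\tfrac Lq\textstyle\sum_{v\in x}\theta_{\ell(v)}.\nonumber
\end{align}
All variances are at most one. By (G1), the positive part of the maximum has mean $\Ord(\sqrt L)$ over references and probes, and mean at most $(1+o(1))L\sqrt{2\log L}$ over the $L^q$ paths.

\subsection{The Static Problem}

Query each reference $qL$ times, and let $\hat w$ be the vector of averages. Then descend from the root. At each vertex, query the probe of each child's label $qL$ times. From the average $\bar y_i$, form $\hat\theta_i=\sqrt q\,(2\bar y_i-u_i^T\hat w)$, and move to the child with the largest estimate. Recommend the resulting path. This takes $q^2L+q^2L^2\le N$ queries.

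We may draw the noise for all probes in advance, which defines $\hat\theta_i$ for every $i\in\calP$. Each error $\hat\theta_i-\theta_i$ is $\Ndist(0,5\sigma^2/L)$, so $\E\max_i|\hat\theta_i-\theta_i|\le C$. The vertex reached at any depth is independent of the coordinates of $\theta$ at greater depths. By (G1), the weight of each chosen child has mean at least $(1-o(1))\sqrt{2\log L}-2C$. Hence
\begin{equation}
W=(1+o(1))L\sqrt{2\log L}\qquad\text{and}\qquad\Delta^*(N)=o(W). \label{eq:static}
\end{equation}

\subsection{A Limit on the Speed of Learning}

Let $\epsilon\ge L^7/q^3$, and fix an algorithm and a round $t$. By \eqref{eq:static}, it remains to show that
\begin{equation}
\E f_t(x_t)\le C\sqrt L\log L. \label{eq:goal}
\end{equation}
Realize \eqref{eq:model} through independent stationary sequences $(w_s)$ and $(\theta_s)$, indexed by the integers and following the same recursion. Set
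\[
\tau=\lfloor q^2/L^4\rfloor,\qquad K=\lfloor q/L^2\rfloor,\qquad H=K\tau,
\]
so that $\epsilon\tau\ge L^3/(2q)$, $\epsilon H\ge L/2$ and $H\le q^3$.

Apply \eqref{eq:innovation}--\eqref{eq:split} to $(\theta_s)$ alone, with $H$ in place of $N$. We obtain a standard Gaussian vector $\vartheta$ such that
\[
\theta_t=\rho^{H+1}\theta_{t-H-1}+\sqrt{1-\rho^{2H+2}}\,\vartheta,\qquad\theta_s=c_s\vartheta+\theta_s^\perp .
\]
Let $\hat x=x_t$ if $x_t$ is a path, and let $\hat x$ be empty otherwise. References and probes contribute $\Ord(\sqrt L)$ to \eqref{eq:goal}. The term $\theta_{t-H-1}$ contributes $\Ord(1)$, since $\rho^{H+1}\le e^{-L/4}$. It therefore suffices to prove
\begin{equation}
\E\sum_{v\in\hat x}\vartheta_{\ell(v)}\le\frac{Cq\log L}{\sqrt L}. \label{eq:goal2}
\end{equation}

Divide the times $t-H,\dots,t-1$ into $K$ \emph{phases} of length $\tau$, with no queries at times $s\le0$. Let $\calF_j$ be generated by the algorithm's seed, the whole sequence $(\theta_s^\perp)$, and all observations up to the end of phase $j$. Write $\mu_j=\E[\vartheta\mid\calF_j]$.

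A label $i$ is \emph{touched} by a query at probe $i$, or at a path containing a vertex labeled $i$. Let $S_j$ be the set of labels touched in phases $1,\dots,j$. Then $|S_j|\le Hq\le q^4$. Since $c_s=0$ before the first phase, we have $\mu_{j,i}=0$ for $i\notin S_j$.

\begin{lemma}\label{lem:speed}
If $i\in S_j\setminus S_{j-1}$, then $\mathrm{Var}(\vartheta_i\mid\calF_j)\ge1-C/L^2$.
\end{lemma}

\begin{proof}
The posterior of $\vartheta$ and the finitely many relevant $w_s$ is Gaussian, with a precision matrix $Q$ determined by the queries. By Cauchy--Schwarz, $(Q^{-1})_{ii}\ge1/(e^TQe)$ for every vector $e$ whose $\vartheta_i$-coordinate is one. We construct such an $e$, in which a change of $\vartheta_i$ is hidden by a change of the nuisance.

By time reversal, the prior precision of $(w_s)_{s\le t}$ is the quadratic form
\[
\|\omega\|_*^2=\|\omega_t\|^2+\frac1\epsilon\sum_{s<t}\|\omega_s-\rho\,\omega_{s+1}\|^2 .
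\]
The scalar sequence $(c_s)$ has $\|c\|_*\le1$. Indeed, $c_t$ and $(c_s-\rho c_{s+1})/\sqrt\epsilon$ are the covariances of $\vartheta_i$ with the orthonormal variables $\theta_{t,i}$ and $(\theta_{s,i}-\rho\theta_{s+1,i})/\sqrt\epsilon$, so this is Bessel's inequality.

Let $\chi_s$ rise linearly from $0$ to $1$ during the $\tau$ steps before phase $j$, being $0$ earlier and $1$ afterwards. Let $e$ have $\vartheta$-component equal to the $i$-th basis vector, and $w_s$-component $\omega_s=-q^{-1/2}c_s\chi_su_i$. From
\[
c_s\chi_s-\rho c_{s+1}\chi_{s+1}=\chi_{s+1}(c_s-\rho c_{s+1})+c_s(\chi_s-\chi_{s+1}),
\]
we obtain
\[
\|\omega\|_*^2\le\frac1q\Big(2+\frac2{\epsilon\tau}\Big)\le\frac2q+\frac4{L^3}.
\]

Now $e^TQe=1+\|\omega\|_*^2+\sigma^{-2}\sum_s\gamma_s^2$, where $\gamma_s$ is the change that $e$ causes in the mean of observation $s$, and the sum runs to the end of phase $j$. Before phase $j$, any query that touches $i$ has $c_s=0$. Hence $\gamma_s=0$ except in the last $2\tau$ rounds. In those rounds, \eqref{eq:kernel} gives:
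\begin{itemize}
\item At probe $i$, $\gamma_s=\frac12q^{-1/2}c_s(1-\chi_s)=0$, since either $c_s=0$ or $\chi_s=1$.
\item At any other probe, $|\gamma_s|\le\sqrt{30L}/(2q)$.
\item At a reference, $|\gamma_s|\le1/q$, and at a path, $|\gamma_s|\le L/q$.
\end{itemize}
For large $q$, it follows that $\sum_s\gamma_s^2\le2\tau L^2/q^2\le2/L^2$, and so $e^TQe\le1+C/L^2$.
\end{proof}

Let $\bar\mu_i=\mu_{j,i}$, where $j$ is the phase in which $i$ is first touched, and let $\bar\mu_i=0$ if there is no such phase. Round by round, the posterior mean of $\vartheta_i$ is a martingale with conditionally Gaussian increments. Their variances add up to the decrease in its posterior variance. Stopping the associated exponential martingale and using Lemma \ref{lem:speed} gives $\E e^{\lambda\bar\mu_i}\le e^{C\lambda^2/L^2}$ for all real $\lambda$. Similarly, $\E e^{\lambda\mu_{j,i}}\le e^{\lambda^2/2}$. By (G1),
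\begin{equation}
\E\max_i|\bar\mu_i|\le\frac C{\sqrt L},\qquad\E\max_{j,i}|\mu_{j,i}|\le C\sqrt L. \label{eq:means}
\end{equation}

\subsection{Proof of \eqref{eq:goal2}}

Lemma \ref{lem:speed} leaves the algorithm with, in effect, only $K\ll q$ rounds of adaptivity. We show that these are too few to descend the tree.

Define rooted subtrees $\calT_0\subseteq\dots\subseteq\calT_{K-1}$, with $\calT_0$ consisting of the root. A \emph{branch} of a rooted subtree is a downward path, disjoint from the subtree, whose top vertex has its parent in the subtree. To obtain $\calT_j$, start from $\calT_{j-1}$. Repeatedly attach, in a fixed order, any branch with at least a fraction $\alpha$ of its labels in $S_j$, until none remains. Then:
\begin{enumerate}
\item[(i)] $\calT_j$ is $\calF_j$-measurable. At least a fraction $\alpha$ of its vertices have labels in $S_j$, so $|\calT_j|\le q^5$ by Lemma \ref{lem:labels}.
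\item[(ii)] Every branch of $\calT_j$ has less than a fraction $\alpha$ of its labels in $S_j$.
\end{enumerate}

Split $\hat x$ into the segments $I_j=\hat x\cap(\calT_j\setminus\calT_{j-1})$ for $j<K$, and $I_K=\hat x\setminus\calT_{K-1}$. Then
\begin{equation}
\sum_{v\in\hat x}\vartheta_{\ell(v)}=\underbrace{\sum_{j=1}^K\sum_{v\in I_j}\mu_{j,\ell(v)}}_{T_1}+\underbrace{\sum_{j=1}^K\sum_{v\in I_j}(\vartheta-\mu_j)_{\ell(v)}}_{T_2}.
\end{equation}

We first bound $T_1$. Each nonempty $I_j$ is a branch of $\calT_{j-1}$. By (ii), at most $\alpha|I_j|$ of its labels lie in $S_{j-1}$. For each of its other labels $i$, the value $\mu_{j,i}$ is either $0$ or $\bar\mu_i$. By \eqref{eq:means},
\[
\E T_1\le C\alpha q\sqrt L+\frac{Cq}{\sqrt L}\le\frac{Cq\log L}{\sqrt L}.
\]

In $T_2$, the term $j=K$ has mean zero, because $I_K$ is $\calF_K$-measurable. For $j<K$, (i) shows that $\calT_j$ contains at most $q^6$ downward paths $I$, and that this collection is $\calF_j$-measurable. Given $\calF_j$, each variable $|I|^{-1/2}\sum_{v\in I}(\vartheta-\mu_j)_{\ell(v)}$ is a centered Gaussian. Its variance is at most one, since the labels in $I$ are distinct and the posterior covariance of $\vartheta$ is dominated by the identity.

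Let $Z$ be the maximum of zero and all these variables, over all $j<K$. By (G1), $\E Z\le\sqrt{2\log(1+Kq^6)}\le C\sqrt L$. Since $\sum_j\sqrt{|I_j|}\le\sqrt{Kq}\le q/L$, we obtain
\[
\E T_2\le\frac qL\,\E Z\le\frac{Cq}{\sqrt L}.
\]
This proves \eqref{eq:goal2}, and hence Theorem \ref{thm:hard}. \qed

\subsection{Sudden Changes (Corollary \ref{cor:sudden})}

In the sudden-change model, use blocks of length $M=\lceil\sqrt{N/\epsilon}\rceil$. In each block, run the static algorithm above and then play its recommendation. A block contains a change with probability at most $M(1-\rho)\le M\epsilon$. Given the times of the changes, every round has expected regret at most $2W$. By \eqref{eq:static}, the average regret is at most $o(W)+2W(N/M+M\epsilon)$. This is $o(W)$, because $N\epsilon=2L^9/q\to0$. The claim for \eqref{eq:model} is \eqref{eq:hard}. \qed

\end{document}
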